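\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title[Block sections beyond subspaces of $L_p$]{Block sections of $\ell_p$-sums beyond subspaces of $L_p$: counterexamples and a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_p^n(K)$ be the unit ball of the $\ell_p$-sum of $n$ copies of a space with unit ball $K\subset\R^d$. If this space embeds isometrically in $L_p$, $0<p\le2$, the volume of the block sections of $B_p^n(K)$ is Schur convex, and even log-convex, in the squared coefficients. We study what remains without the embedding. For $n\ge3$ and every $0<p\le2$, Schur convexity fails for some almost Euclidean norms once $pd$ is large, and for $n\geq 4$ it fails for the cube. For $n\ge3$, $p$ close to $2$ and $d$ large, there are almost Euclidean norms for which the diagonal section is not minimal. For all symmetric star bodies and all $p>0$ we bound block sections from below in terms of the diagonal one, and we show that the bound is optimal when $d>n\ge3$. In these dimensions the diagonal is always a local minimum if $p<2/(n-1)$, and can be a strict local maximum if $p>2/(n-1)$. For convex $K$ and $p\le1/n$ it is always a global minimum.
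\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
All convex and star bodies in this note are symmetric about the origin. For a star body $K\subset\R^d$ with gauge $\|\cdot\|_K$, for $p>0$ and $\theta\in\R^n\setminus\{0\}$, put
\[
B_p^n(K)=\Big\{x\in(\R^d)^n:\sum_{i=1}^n\|x_i\|_K^p\le1\Big\},\qquad
H_\theta=\Big\{x\in(\R^d)^n:\sum_{i=1}^n\theta_ix_i=0\Big\}.
\]
We are interested in the normalized volume of the block sections,
\[
A_{K,p}(a)=\frac{|B_p^n(K)\cap H_{\sqrt a}|}{|B_p^{n-1}(K)|},\qquad a\in\Delta^{n-1}=\Big\{a\in[0,1]^n:\sum a_i=1\Big\}.
\]
We write $\Delta_+^{n-1}$ for the points of the simplex with positive coordinates. The point $\bar a=(\frac1n,\dots,\frac1n)$ gives the diagonal section.

For $d=1$ these are the hyperplane sections of $B_p^n$. Meyer and Pajor \cite{MP} showed that the diagonal section is the smallest when $p=1$. Koldobsky \cite{Kol} proved that $A_{K,p}$ is Schur convex for $0<p\le2$, which gives the same minimizer. The complex case is in \cite{KZ}, and a proof by Gaussian mixtures is in \cite{ENT}. We refer to \cite{NT} for a survey and to \cite{BE,Faf} for recent work in the case $d=1$.

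For general $d$, Eskenazis \cite[Theorem 1]{Esk} proved Schur convexity whenever $0<p\le2$ and $(\R^d,\|\cdot\|_K)$ embeds isometrically in $L_p$. Under the same hypothesis, Malliaris \cite[Section 4.2]{Mal} strengthened this to log-convexity. He derived it from a condition on the Fourier transform of $e^{-\|x\|_K^p}$, and that condition requires the embedding, since it includes positive definiteness.

The conclusion does not visibly require it. For $n=2$, every star body satisfies
\[
A_{K,p}(a)=\big(a_1^{p/2}+a_2^{p/2}\big)^{-d/p},
\]
which is log-convex for $p\le2$. The coordinate section is also maximal for every star body when $p\le 2$ (see Section \ref{sec:final}). This leads to the following.

\smallskip
\textit{Question.} For $n\ge3$, do the Schur convexity and the minimality of the diagonal hold for all normed spaces, or at least for those that embed almost isometrically in $L_p$? If not, how small can a block section be compared with the diagonal one?

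\smallskip
We know of no earlier example with $p\le 2$ in which either property fails.

\subsection{Main results and organization}
Call $K$ \emph{$\eps$-round} if $rB_2^d\subset K\subset(1+\eps)rB_2^d$ for some $r>0$. The corresponding space embeds in every $L_p$ with distortion at most $1+\eps$. Our first result shows that the theorems of Eskenazis and Malliaris do not extend to such spaces, for any $p\in(0,2]$. We write $a\prec b$ when $b$ majorizes $a$.

\begin{theorem}\label{thm:schur}
Let $\eps>0$ and $M>1$. There are a constant $C=C(\eps,M)$ and $\eps$-round convex bodies $K_d\subset\R^d$ with the following property. If $0<p\le2$, $n\ge3$ and $d\ge C/p$, then there are $a\prec b$ in $\Delta^{n-1}$ with
\[
A_{K_d,p}(a)\ge M\,A_{K_d,p}(b).
\]
For $n\ge4$ the same holds with the cube $[-1,1]^d$ in place of $K_d$, and with $C=C(M)$.
\end{theorem}

Thus $A_{K,p}$ need not be Schur convex, let alone log-convex, even up to a constant factor. Near $p=2$ the minimizer changes as well, and the diagonal section can be larger than most of the others.

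\begin{theorem}\label{thm:diag}
Let $n\ge3$, $\eps>0$, and let $Q$ be a compact subset of $\Delta_+^{n-1}\setminus\{\bar a\}$. There is $c=c(n,\eps,Q)\in(0,1)$ such that, for all large $d$, some $\eps$-round convex body $K\subset\R^d$ satisfies
\[
A_{K,p}(a)\le e^{-cd}A_{K,p}(\bar a)\qquad\text{for all }a\in Q\text{ and }p\in[2-c,2].
\]
\end{theorem}

For star bodies, which are the setting of \cite{Esk,Mal}, we find exactly what replaces the minimality of the diagonal when $d>n$. For $a\in\Delta_+^{n-1}$ put
\[
\Psi_p(a)=\frac1{\sqrt{n\,a_1\cdots a_n}}\Big(\frac1n\sum_{i=1}^na_i^{-p/2}\Big)^{-\frac{n-1}p}.
\]

\begin{theorem}\label{thm:star}
\textup{1)} For every star body $K\subset\R^d$, $n\ge2$, $p>0$ and $a\in\Delta_+^{n-1}$,
\begin{equation}\label{eq:main}
A_{K,p}(a)\ge\Psi_p(a)^d\,A_{K,p}(\bar a).
\end{equation}
\textup{2)} If $d>n\ge3$, there are star bodies $K_j\subset\R^d$ such that, for every $p>0$, the functions $A_{K_j,p}/A_{K_j,p}(\bar a)$ converge to $\Psi_p^d$, with all derivatives, uniformly on compact subsets of $\Delta_+^{n-1}$.
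\end{theorem}

The inequality is a short application of Jensen's inequality. The main point is that one sequence of bodies, in a fixed dimension, makes it sharp for all $a$ and $p$ at once. This locates a threshold in $p$.

\begin{corollary}\label{cor:local}
Let $n\ge3$.

\noindent$\bullet$ If $p<\frac2{n-1}$, then $\bar a$ is a strict local minimum of $A_{K,p}$ for every star body $K$.

\noindent$\bullet$ If $p>\frac2{n-1}$ and $d>n$, then $\bar a$ is a strict local maximum of $A_{K,p}$ for some star body $K\subset\R^d$.

\noindent$\bullet$ If $p>0$ and $d>n$, then the infimum of $\min_aA_{K,p}(a)/A_{K,p}(\bar a)$ over star bodies $K\subset\R^d$ is $0$.
\end{corollary}

The last statement has no analogue for convex bodies. The next result shows that some restriction on $p$ is needed in Theorem \ref{thm:diag}.

\begin{proposition}\label{prop:small}
If $n\geq 2$, $0<p\le1/n$ and $K\subset\R^d$ is a convex body, then $A_{K,p}(a)\ge A_{K,p}(\bar a)$ for all $a\in\Delta^{n-1}$.
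\end{proposition}

Apart from the cube, the examples rest on integer relations between frequencies, or between lattice points, that hold for special coefficients only. Several ingredients are borrowed. Madiman, Nayar and Tkocz \cite{MNT} used a log-concave perturbation of the Gaussian to disprove Schur concavity of entropy. The comparison of an Orlicz ball with a product measure is standard, see \cite{KP}. The example of the cube uses a special case of the moment comparison of Lata{\l}a and Oleszkiewicz \cite{LO}. Projecting a high power of a set of integers is a familiar device in additive combinatorics, see \cite{TV}.

Section \ref{sec:prelim} collects the formulas we need. Theorems \ref{thm:schur} and \ref{thm:diag} are proved in Section \ref{sec:normed}. Theorem \ref{thm:star} and its consequences are proved in Section \ref{sec:star}. Section \ref{sec:final} contains comments and the cases that remain open.

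\section{Preliminary notions}\label{sec:prelim}

A star body has a positive continuous radial function. We write $|\cdot|$ for the Euclidean norm, and for volume in the appropriate dimension. Throughout, $\one=(1,\dots,1)\in\R^n$, $H=H_\one$ and $N=(n-1)d=\dim H$.

\subsection{The section function}
Let $\phi$ be the probability density on $\R^d$ proportional to $e^{-\|x\|_K^p}$, and let $X_1,X_2,\dots$ be independent with density $\phi$. For nonzero $\theta\in[0,\infty)^n$, let $f_\theta$ be the density of $\sum\theta_iX_i$, and abbreviate
\[
A[\theta]=A_{K,p}(\theta_1^2/|\theta|^2,\dots,\theta_n^2/|\theta|^2).
\]
If $\theta_1>0$, then $x_2,\dots,x_n$ are coordinates on $H_\theta$, with volume element $(|\theta|/\theta_1)^d\,dx_2\cdots dx_n$. An $N$-dimensional star body $D$ satisfies $\int e^{-\|x\|_D^p}dx=\Gamma(1+N/p)|D|$. Hence, as in \cite{MP,Mal},
\begin{equation}\label{eq:A}
A[\theta]=\Big(\frac{|\theta|}{\theta_1}\Big)^d\,\E\exp\Big(-\theta_1^{-p}\Big\|\sum_{i\ge2}\theta_iX_i\Big\|_K^p\Big)=|\theta|^d\,\frac{f_\theta(0)}{\phi(0)}.
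\end{equation}
So $A_{K,p}$ is continuous, and its value does not change when zeros are appended to $a$. For $\theta\in(0,\infty)^n$, the same coordinates give
\begin{equation}\label{eq:change}
\int_{H_\theta}F(x)\,dx=\Big(\frac{|\theta|}{\sqrt n\,\theta_1\cdots\theta_n}\Big)^d\int_HF\Big(\frac{y_1}{\theta_1},\dots,\frac{y_n}{\theta_n}\Big)\,dy.
\end{equation}

\subsection{The radial factor}
We have
\begin{equation}\label{eq:layer}
e^{-\|x\|_K^p}=\int_0^\infty 1_{rK}(x)\,pr^{p-1}e^{-r^p}dr.
\end{equation}
Therefore we may write $X_i=R_iU_i$, where $U_i$ is uniform on $K$, $R_i^p$ has the Gamma law with shape $1+d/p$, and all these variables are independent. Let $R$ be a further independent copy of $R_1$, and put $R_0=(d/p)^{1/p}$.

\begin{lemma}\label{lem:radial}
Along any sequence of pairs $(p,d)$ with $0<p\le2$ and $pd\to\infty$, both $R/R_0$ and $pR^p/d$ tend to $1$ in probability. Moreover $\limsup\E(R_0/R)^s\le1$ for each fixed $s>0$.
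\end{lemma}

\begin{proof}
Note that $d\to\infty$. The variable $pR^p/d$ has mean $1+p/d$ and variance $O(p/d)$. So $\log(R/R_0)=\frac1p\log(pR^p/d)$ is $O((pd)^{-1/2})$ in probability. Since $(\log\Gamma)'(1+x)\ge\log x$, for $d>s$ we have
\[
\E(R_0/R)^s=\Big(\frac dp\Big)^{s/p}\frac{\Gamma(1+\frac{d-s}p)}{\Gamma(1+\frac dp)}\le\Big(1-\frac sd\Big)^{-s/p}\longrightarrow1.\qedhere
\]
\end{proof}

\section{Normed spaces}\label{sec:normed}

In this section $\omega$ is a large parameter and $\beta=\omega^{-3}$. We always fix $\omega$ first and then let the dimension grow.

\subsection{An almost Euclidean Orlicz ball}
Put
\[
w(t)=\cos3t+\cos4t-\cos5t,\qquad u(t)=\frac{t^2}2-\beta\,w(\omega t).
\]
For $\omega>50$ the even function $u$ is strictly convex. Let $\xi,\xi'$ be independent with density $z^{-1}e^{-u}$, and put $m=\E u(\xi)$. For a unit vector $v\in\R^2$, the function
\[
\Phi_v(\lambda)=\E\,u\Big(\frac{v_1\xi+v_2\xi'}\lambda\Big),\qquad\lambda>0,
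\]
decreases strictly and continuously from $\infty$ to $u(0)<m$. Define $\lambda_v$ by $\Phi_v(\lambda_v)=m$. We compare the vectors
\[
v'=\Big(\frac1{\sqrt2},\frac1{\sqrt2}\Big),\qquad v''=\Big(\frac35,\frac45\Big).
\]

\begin{lemma}\label{lem:res}
If $\omega$ is large enough, then $\lambda_{v''}>\lambda_{v'}$.
\end{lemma}

\begin{proof}
Write $e^{\beta w(t)}=\sum_{l\in\Z}\gamma_le^{ilt}$. Expanding the exponential gives $\sum|\gamma_l|\le e^{3\beta}$ and $\gamma_0=1+O(\beta^2)$. It also shows that $\gamma_3$, $\gamma_4$ and $-\gamma_5$ all equal $\beta/2+O(\beta^2)$. The characteristic function of $\xi$ is
\[
\chi(s)=\frac{\sum_l\gamma_le^{-(s-l\omega)^2/2}}{\sum_l\gamma_le^{-l^2\omega^2/2}}.
\]
Let $\omega\to\infty$. Then $\E\xi^2\to1$ and $\chi(j\omega)=O(\beta)$ for $j=3,4,5$, so $m=\frac12\E\xi^2+O(\beta^2)$.

Suppose that $|\lambda-1|\le\beta$ and that $s>0$ is fixed. Then $s\omega/\lambda=s\omega+O(\omega^{-2})$. Consequently $\chi(s\omega/\lambda)=O(e^{-c_s\omega^2})$ with $c_s>0$ if $s\notin\Z$, and $\chi(s\omega/\lambda)=(\frac12+o(1))\beta$ if $s\in\{3,4\}$. Also
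\[
\E\cos\big(j\omega(v_1\xi+v_2\xi')/\lambda\big)=\chi(jv_1\omega/\lambda)\,\chi(jv_2\omega/\lambda).
\]
For $j\in\{3,4,5\}$ and $v\in\{v',v''\}$, the only case in which $jv$ has an integer coordinate is $5v''=(3,4)$. Hence, uniformly for $|\lambda-1|\le\beta$,
\[
\Phi_{v'}(\lambda)=\frac{\E\xi^2}{2\lambda^2}+o(\beta^3),\qquad
\Phi_{v''}(\lambda)=\frac{\E\xi^2}{2\lambda^2}+\frac{\beta^3}4+o(\beta^3).
\]
The first formula gives $\Phi_{v'}(1-\beta)>m>\Phi_{v'}(1+\beta)$, so $|\lambda_{v'}-1|<\beta$. The two formulas together then give $\Phi_{v''}(\lambda_{v'})>m$, which proves the lemma.
\end{proof}

Define the convex body
\[
K=K_d=\Big\{x\in\R^d:\sum_{j=1}^du(x_j)\le md\Big\}.
\]
We have $|u(t)-t^2/2|\le3\beta$, and $m\to\frac12$ as $\omega\to\infty$. So we can fix $\omega$ such that Lemma \ref{lem:res} holds and every $K_d$ is $\eps$-round.

\begin{lemma}\label{lem:lln}
Let $U,U'$ be independent and uniform on $K_d$, and let $v\in\R^2$ be a unit vector. Then $\|v_1U+v_2U'\|_K\to\lambda_v$ in probability as $d\to\infty$.
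\end{lemma}

\begin{proof}
Let $\pi$ be the density of a vector $(\xi_1,\dots,\xi_d)$ of independent copies of $\xi$. By the central limit theorem, $md-\sqrt d\le\sum u(\xi_j)\le md$ with probability at least some $c>0$, for large $d$. Therefore $|K|\ge cz^de^{md-\sqrt d}$. On $K$ we have $\pi\ge z^{-d}e^{-md}$, and so the density of $U$ is at most $c^{-1}e^{\sqrt d}\pi$.

Fix $\lambda>0$. Under $\pi\otimes\pi$, the average $\frac1d\sum_ju((v_1x_j+v_2x_j')/\lambda)$ deviates from $\Phi_v(\lambda)$ by a fixed amount with exponentially small probability, by Chernoff's bound. Hence it tends to $\Phi_v(\lambda)$ in probability under the law of $(U,U')$ as well. This average is at most $m$ exactly when $\|v_1x+v_2x'\|_K\le\lambda$. Taking $\lambda$ on either side of $\lambda_v$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schur} for $K_d$]
We may take $n=3$. It suffices to prove the inequality eventually along every sequence of pairs $(p,d)$ with $0<p\leq 2$ and $pd\to\infty$.

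Put $\ell_p(t)=(t^p-1)/p$, so that $\ell_p(t)\ge\log t$. On compact subsets of $(0,\infty)$ the derivative $t^{p-1}$ is bounded above and away from zero, uniformly in $p\in(0,2]$. By Lemma \ref{lem:res}, there is $\kappa>0$ such that $\ell_p(\lambda_{v''})-\ell_p(\lambda_{v'})\ge\kappa$ for all these $p$. Fix $L$ with $e^{\kappa L}>M$ and put $\tau=(L/d)^{1/p}$.

For $v\in\{v',v''\}$ let $T_v=\|v_1X_2+v_2X_3\|_K/R_0$. By \eqref{eq:A},
\begin{equation}\label{eq:vertex}
A[1,\tau v_1,\tau v_2]=(1+\tau^2)^{d/2}e^{-L/p}\,\E e^{-L\ell_p(T_v)}.
\end{equation}
Lemmas \ref{lem:radial} and \ref{lem:lln} and the triangle inequality show that $T_v\to\lambda_v$ in probability.

Given $R_2$ and $X_3$, the vector $v_1X_2+v_2X_3$ is uniform on a translate of $v_1R_2K$. So the conditional probability that $T_v\le t$ is at most $(tR_0/(v_1R_2))^d$. For $d>2L$ this gives
\[
\E e^{-2L\ell_p(T_v)}\le\E T_v^{-2L}\le\frac d{d-2L}\,\E\Big(\frac{R_0}{v_1R_2}\Big)^{2L},
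\]
which stays bounded by Lemma \ref{lem:radial}. By uniform integrability, the expectation in \eqref{eq:vertex} equals $(1+o(1))e^{-L\ell_p(\lambda_v)}$. Hence
\[
\liminf\frac{A[1,\tau v_1',\tau v_2']}{A[1,\tau v_1'',\tau v_2'']}\ge e^{\kappa L}>M.
\]
Since $(1,\frac12\tau^2,\frac12\tau^2)\prec(1,\frac9{25}\tau^2,\frac{16}{25}\tau^2)$, this is the claim.
\end{proof}

\subsection{The cube}
Here we use two large coefficients and two small ones.

\begin{proof}[Proof of Theorem \ref{thm:schur} for $K={[-1,1]^d}$]
We may take $n=4$, and we again work along a sequence with $pd\to\infty$. Fix $L>0$, let $v$ be either $v'$ or $(1,0)$, and put
\[
\tau=2^{1-1/p}L/d,\qquad Y=\tau(v_1X_3+v_2X_4),\qquad g=\phi*\phi.
\]
By \eqref{eq:A}, $A[1,1,\tau v_1,\tau v_2]$ equals $\E g(Y)/g(0)$ times a factor that does not depend on $v$.

For $r\le r'$ and $h=(r'-r)/(2r)$,
\[
|rK\cap(r'K+y)|=(2r)^d\prod_{j=1}^d\Big(1-\Big(\frac{|y_j|}{2r}-h\Big)_+\Big)_+.
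\]
Apply \eqref{eq:layer} to both factors of $g$, and take $2r^p$ and $(r')^p-r^p$ as new variables. This gives
\begin{equation}\label{eq:cube}
\frac{g(y)}{g(0)}=\E\prod_{j=1}^d\Big(1-\Big(\frac{|y_j|}{2^{1-1/p}R}-h\Big)_+\Big)_+,\qquad h=\frac{(1+2S/R^p)^{1/p}-1}2,
\end{equation}
where $S$ is an independent standard exponential variable. By Lemma \ref{lem:radial}, $d\cdot h-S\to0$ in probability, and $R_3/R$ and $R_4/R$ tend to $1$. Furthermore
\[
\frac{|Y_j|}{2^{1-1/p}R}=\frac Ld\Big|v_1\frac{R_3}RU_{3,j}+v_2\frac{R_4}RU_{4,j}\Big|,
\]
and the coordinates $U_{i,j}$ are independent and uniform on $[-1,1]$.

Put $V=|v_1U_{3,1}+v_2U_{4,1}|$ and $F(s)=\E(LV-s)_+$. By the law of large numbers, the product in \eqref{eq:cube} at $y=Y$ differs from $e^{-F(S)}$ by a term that tends to $0$ in probability. By bounded convergence,
\[
\frac{\E g(Y)}{g(0)}\longrightarrow J_v:=\int_0^\infty e^{-s-F(s)}ds.
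\]
With $\mu_v=\E V$ we have $\max(s,L\mu_v)\le s+F(s)\le s+L\mu_v$. Therefore
\[
e^{-L\mu_v}\le J_v\le(1+L\mu_v)e^{-L\mu_v}.
\]
Now $\mu_{v'}=\sqrt2/3<1/2=\mu_{(1,0)}$, so $J_{v'}>MJ_{(1,0)}$ for large $L$. Since $(1,1,\frac12\tau^2,\frac12\tau^2)\prec(1,1,\tau^2,0)$, the proof is complete.
\end{proof}

\subsection{The diagonal section}
We now prove Theorem \ref{thm:diag}. Expand
\[
\exp\Big(\beta\sum_{i=1}^n\cos t_i\Big)=\sum_{k\in\Z^n}I_ke^{i\langle k,t\rangle}.
\]
The Taylor series of the exponential shows that all $I_k$ are positive and that
\[
\sum_kI_k=e^{n\beta},\qquad I_0\ge1,\qquad I_{\pm\one}\ge(\beta/2)^n,\qquad\sum_{\|k\|_1>n}I_k=O(\beta^{n+1}).
\]
For $a\in\Delta^{n-1}_+$, let $E_a=(\sqrt a)^\perp\subset\R^n$. Let $P_a$ be the orthogonal projection onto $E_a$, and let $G$ be a standard Gaussian vector in $E_a$. For $r\in(0,\infty)^n$ put
\begin{equation}\label{eq:Z}
Z(a,r)=\E\exp\Big(\beta\sum_{i=1}^n\cos\frac{\omega G_i}{r_i}\Big)=\sum_{k\in\Z^n}I_k\,e^{-\omega^2|P_a(k/r)|^2/2},
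\end{equation}
where $k/r=(k_i/r_i)_i$. The next lemma distinguishes the diagonal from all other directions.

\begin{lemma}\label{lem:nonres}
There is $\gamma=\gamma(Q)\in(0,1)$ with the following property. If $a\in Q$, $r\in(0,\infty)^n$ and $|r_i^2-(1-a_i)|\le\gamma$ for all $i$, then $r_i^2\ge\gamma$ for all $i$, and
\[
Z(a,r)\le I_0+O(\beta^{n+1})\qquad(\omega\to\infty),
\]
uniformly in $a$ and $r$.
\end{lemma}

\begin{proof}
Let $a\in Q$, $r_i=\sqrt{1-a_i}$ and $0<\|k\|_1\le n$, and suppose that $P_a(k/r)=0$. Then $k$ is proportional to $(\sqrt{a_i(1-a_i)})_i$. No $k_i$ vanishes, so all $|k_i|$ equal $1$. Hence $(a_i-a_j)(1-a_i-a_j)=0$ for all $i\ne j$. As $n\ge3$, we have $a_i+a_j<1$, and so $a=\bar a$, a contradiction.

By compactness, $r_i$ and $|P_a(k/r)|$ are bounded away from zero for all these $k$, all $a\in Q$ and all nearby $r$. The corresponding terms of \eqref{eq:Z} are exponentially small in $\omega^2$. The terms with $\|k\|_1>n$ contribute $O(\beta^{n+1})$.
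\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diag}]
\emph{The body.} Put $\bar r=\sqrt{1-1/n}$ and $\bar Z=Z(\bar a,\bar r\one)$. The terms $k=0,\pm\one$ in \eqref{eq:Z} give
\begin{equation}\label{eq:Zbar}
\bar Z\ge I_0+2^{1-n}\beta^n.
\end{equation}
Let $\nu$ be the probability measure on $E_{\bar a}$ with density $\bar Z^{-1}\exp(\beta\sum\cos(\omega t_i/\bar r))$ with respect to the standard Gaussian measure. It is invariant under permutations of coordinates. Put $\kappa=\int\cos(\omega t_1/\bar r)\,d\nu$ and
\[
K=\Big\{x\in\R^d:\ |x|^2+\omega^{-2}\Big|\sum_{j=1}^d(\cos\omega x_j-\kappa)\Big|\le d\Big\}.
\]
This body is convex because both functions $t^2\pm\omega^{-2}\cos\omega t$ are convex. It lies between the Euclidean balls of radii $\sqrt{(1-2\omega^{-2})d}$ and $\sqrt d$, so it is $\eps$-round for large $\omega$. Set
\[
D_a=\Big\{x\in H_{\sqrt a}:\sum_i\|x_i\|_K^2\le n-1\Big\},\qquad\Lambda=(2\pi e)^{(n-1)/2}.
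\]
We identify $H_{\sqrt a}$ isometrically with $(E_a)^d$, the $j$-th factor being $(x_{1,j},\dots,x_{n,j})$.

\emph{A lower bound on the diagonal.} For $y\in E_{\bar a}$ we have $\E|G|^2e^{i\langle y,G\rangle}=(n-1-|y|^2)e^{-|y|^2/2}$. Therefore $\int|t|^2d\nu=n-1-\sigma$, where
\[
\sigma=\bar Z^{-1}\sum_kI_k|y_k|^2e^{-|y_k|^2/2},\qquad y_k=\frac\omega{\bar r}P_{\bar a}k.
\]
Each $y_k$ is either zero or of length at least $\omega/\sqrt2$. Hence $0<\sigma=o(\beta^n)$ as $\omega\to\infty$.

Let $x$ have law $\nu^{\otimes d}$. As $d\to\infty$, for each $i$,
\[
\frac{|x_i|^2}d\to\bar r^2-\frac\sigma n,\qquad\frac1d\sum_j\cos\frac{\omega x_{i,j}}{\bar r}\to\kappa
\]
in probability. Since $\sigma>0$, with probability tending to $1$ all $x_i$ lie in $\bar rK$, and then $x\in D_{\bar a}$. The same limits show that the Lebesgue density of $\nu^{\otimes d}$ at $x$, raised to the power $-1/d$, tends in probability to $\Lambda\bar Ze^{-n\beta\kappa-\sigma/2}$. Together with \eqref{eq:Zbar}, this gives for large $\omega$
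\begin{equation}\label{eq:lower}
\liminf_{d\to\infty}|D_{\bar a}|^{1/d}\ge\Lambda\bar Ze^{-n\beta\kappa-\sigma/2}\ge\Lambda e^{-n\beta\kappa}\big(I_0+2^{-n}\beta^n\big).
\end{equation}

\emph{An upper bound on $Q$.} Let $a\in Q$, take $\gamma$ from Lemma \ref{lem:nonres}, and assume $\omega,d\ge2/\gamma$. We split $D_a$ into two parts.

The first part consists of the points with $\|x_i\|_K^2<1-a_i-\frac\gamma{2n}$ for some $i$. Since $|x_i|^2\le d\|x_i\|_K^2$, such points satisfy $|x_i|^2\le d(1-a_i)(1-\frac\gamma{2n})$. Under the standard Gaussian measure on $H_{\sqrt a}$, the vector $x_i$ has covariance $(1-a_i)\mathrm{Id}$. By the bound $\Prob(\chi^2_d\le(1-s)d)\le e^{-s^2d/4}$, the first part has Gaussian measure at most $ne^{-\gamma^2d/(16n^2)}$. On $D_a$ we have $|x|^2\le(n-1)d$, so the Gaussian density is at least $\Lambda^{-d}$ there. The first part thus has volume at most $n\Lambda^de^{-\gamma^2d/(16n^2)}$.

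In the second part we have $|\,\|x_i\|_K^2-(1-a_i)|\le\gamma/2$ for all $i$, because $\sum(1-a_i)=n-1$. Let $r_i^2$ be $\|x_i\|_K^2$ rounded up to a multiple of $1/d$. At most $(2d)^n$ vectors $r$ occur. Each satisfies the hypothesis of Lemma \ref{lem:nonres} and $\sum r_i^2\le n-1+n/d$. Since $x_i\in r_iK$ and $2\beta\le\omega^{-2}r_i^2$,
\[
\frac{|x_i|^2}2-\beta\sum_j\Big(\cos\frac{\omega x_{i,j}}{r_i}-\kappa\Big)\le\frac{dr_i^2}2.
\]
Summing over $i$, the indicator of the points that give a fixed $r$ is at most
\[
\exp\Big(\frac{(n-1)d+n}2-n\beta\kappa d-\frac{|x|^2}2+\beta\sum_{i,j}\cos\frac{\omega x_{i,j}}{r_i}\Big).
\]
The integral of this function over $H_{\sqrt a}$ is $e^{n/2}(\Lambda e^{-n\beta\kappa}Z(a,r))^d$. By Lemma \ref{lem:nonres},
\begin{equation}\label{eq:upper}
\limsup_{d\to\infty}\,\sup_{a\in Q}|D_a|^{1/d}\le\Lambda\max\Big\{e^{-\gamma^2/(16n^2)},\ e^{-n\beta\kappa}\big(I_0+O(\beta^{n+1})\big)\Big\}.
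\end{equation}

\emph{Conclusion.} The constant $\gamma$ does not depend on $\omega$, and the right side of \eqref{eq:lower} tends to $\Lambda$ as $\omega\to\infty$. So for a large fixed $\omega$, the bound \eqref{eq:upper} is strictly smaller than the bound \eqref{eq:lower}. This proves the theorem for $p=2$. For $p<2$ we have
\[
n^{1/2-1/p}B_2^n(K)\subset B_p^n(K)\subset B_2^n(K),
\]
so the ratio of two sections changes by a factor at most $n^{(1/p-1/2)(n-1)d}$. The result follows after decreasing $c$.
\end{proof}

\section{Star bodies}\label{sec:star}

\subsection{The lower bound}
Let $Y$ be uniformly distributed on $D=B_p^n(K)\cap H$, and put
\[
W_i=\frac{\|Y_i\|_K^p}{\sum_j\|Y_j\|_K^p},\qquad i=1,\dots,n.
\]

\begin{lemma}\label{lem:rep}
For every $a\in\Delta_+^{n-1}$,
\begin{equation}\label{eq:rep}
\frac{A_{K,p}(a)}{A_{K,p}(\bar a)}=(n\,a_1\cdots a_n)^{-d/2}\ \E\Big(\sum_{i=1}^nW_i\,a_i^{-p/2}\Big)^{-N/p}.
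\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:change}, the volume of $B_p^n(K)\cap H_{\sqrt a}$ is $(na_1\cdots a_n)^{-d/2}|D'|$, where
\[
D'=\Big\{y\in H:\sum a_i^{-p/2}\|y_i\|_K^p\le1\Big\}.
\]
Integration in polar coordinates on $H$ gives $|D'|=|D|\,\E(\|Y\|_D/\|Y\|_{D'})^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}, part 1]
The set $D$ is invariant under permutations of the blocks, so $\E W_i=1/n$. Apply Jensen's inequality to the convex function $t\mapsto t^{-N/p}$ in \eqref{eq:rep}.
\end{proof}

\subsection{Sharpness}
We need bodies for which $W$ is nearly constant. In other words, for most solutions of $y_1+\dots+y_n=0$, the $n$ gauges $\|y_i\|_K$ should be almost equal. We first solve a relaxed problem for functions and then pass to bodies.

For $\eps>0$ put
\[
\Omega=\{r\in(0,\infty)^n:1<|r|<2\},\qquad\Omega_\eps=\{r\in\Omega:\max r_i>(1+\eps)\min r_i\}.
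\]
For a Borel function $\psi\ge0$ on $\R^d$ and a Borel set $E\subset\Omega$, put
\[
M_\psi(E)=\int_E\int_H\prod_{i=1}^n\psi\Big(\frac{y_i}{r_i}\Big)\,dy\,\frac{dr}{r_1\cdots r_n}.
\]

\begin{lemma}\label{lem:psi}
Let $d>n\ge3$ and $\eps>0$. There is a bounded even Borel function $\psi\ge0$, supported in an annulus $\{1/T\le|x|\le T\}$, such that $M_\psi(\Omega_\eps)<\eps M_\psi(\Omega)$.
\end{lemma}

\begin{proof}
\emph{A random function.} Fix an integer $L>(2n)^3$. Let $\zeta$ be the difference of two independent uniform variables on $\{1,\dots,L\}$. Its atoms have mass at most $1/L$, and $\varphi(t)=\E e^{2\pi it\zeta}$ is nonnegative.

Let $k$ be large and put $\delta=L^{-2k/3}$. Let $Z$ be a $k\times n$ matrix of independent copies of $\zeta$, with columns $Z_1,\dots,Z_n$. Let $G$ be a $d\times k$ matrix and $g_1,\dots,g_n$ vectors in $\R^d$, all with independent standard Gaussian entries and independent of $Z$. Given $G$, the vectors $GZ_i+\delta g_i$ are independent, with a common bounded even density $\psi_G$.

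The integral $\int_H\prod\psi_G(y_i/r_i)\,dy$ equals $n^{d/2}(r_1\cdots r_n)^d$ times the density at $0$, given $G$, of $GZr+\delta\sum r_ig_i$. Given $Z$ instead, this vector is Gaussian with covariance $(|Zr|^2+\delta^2|r|^2)\mathrm{Id}$. Hence $\E M_{\psi_G}(E)=(n/2\pi)^{d/2}J(E)$, where
\begin{equation}\label{eq:J}
J(E)=\E\int_E\frac{(r_1\cdots r_n)^{d-1}}{(|Zr|^2+\delta^2|r|^2)^{d/2}}\,dr<\infty.
\end{equation}
We shall prove that $J(\Omega_\eps)/J(\Omega)\to0$ as $k\to\infty$. Then, for large $k$, some $G$ satisfies $M_{\psi_G}(\Omega_\eps)<\eps M_{\psi_G}(\Omega)<\infty$. By monotone convergence this persists when $\psi_G$ is restricted to a large annulus, and the lemma follows. The constants $c,C$ below do not depend on $k$.

\emph{The kernel of $Z$.} The rows of $Z$ belong to a fixed finite subset of $\Z^n$. So $\ker Z$ belongs to a fixed finite family $\mathcal F$ of rational subspaces of $\R^n$, and
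\[
c\,\dist(r,\ker Z)\le|Zr|\le C\sqrt k\,\dist(r,\ker Z).
\]
Let $q(F)$ be the probability that one row is orthogonal to $F$. Then $\Prob(\ker Z=F)\le q(F)^k$. On $F^\perp$, some $\dim F$ coordinates are determined by the others, so $q(F)\le L^{-\dim F}$.

Put $q_1=q(\R\one)=\int_0^1\varphi^n$. Since $\varphi\ge0$, zero is a most likely value of the sum of a row. This sum takes at most $2nL$ values, so $q_1\ge1/(2nL)$.

Let $m$ be a vector of positive integers that are not all equal. By the inequality between the arithmetic and geometric means,
\[
q(\R m)=\int_0^1\prod_i\varphi(m_it)\,dt<\frac1n\sum_i\int_0^1\varphi(m_it)^n\,dt=q_1.
\]
The inequality is strict because $\varphi$ is strictly decreasing just to the right of $0$. Hence there is $q_2<q_1$ such that $q(F)\le q_2$ for every line $F\ne\R\one$ in $\mathcal F$ that meets $(0,\infty)^n$.

\emph{The two estimates.} With probability $q_1^k$ we have $Z\one=0$. On this event we keep in \eqref{eq:J} only the points $r\in\Omega$ with $\dist(r,\R\one)\le\delta/\sqrt k$, where $|Zr|\le C\delta$. This gives
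\[
J(\Omega)\ge c\,k^{-(n-1)/2}\,q_1^k\,\delta^{n-1-d}.
\]
Next we bound the integral over $\Omega_\eps$ in \eqref{eq:J} on the event $\ker Z=F$.

\noindent$\bullet$ If $F=\{0\}$ or $F=\R\one$, then $\dist(r,F)\ge c$ on $\Omega_\eps$, and the integral is at most $C$.

\noindent$\bullet$ If $F$ is a line that misses $(0,\infty)^n$, then $\min r_i\le\dist(r,F)$. The integrand is at most $C/\dist(r,F)$. As $F$ has codimension $n-1\ge2$, the integral is again at most $C$.

\noindent$\bullet$ In the remaining cases let $j=\dim F\ge1$. Since $d>n-j$, the integral is at most
\[
C\int_{F^\perp}(|s|+\delta)^{-d}ds\leq C\delta^{n-j-d}.
\]
Altogether,
\[
J(\Omega_\eps)\le C\Big(1+q_2^k\,\delta^{n-1-d}+\sum_{j=2}^nL^{-jk}\delta^{n-j-d}\Big).
\]
Using $d-n+1\ge2$, $\delta=L^{-2k/3}$ and $q_1^{-1}\le2nL$, we obtain
\[
\frac{J(\Omega_\eps)}{J(\Omega)}\le Ck^{(n-1)/2}\Big[\big(2nL^{-1/3}\big)^k+\Big(\frac{q_2}{q_1}\Big)^k+\sum_{j=2}^n\big(2nL^{-(j-1)/3}\big)^k\Big].
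\]
This tends to $0$ by the choice of $L$.
\end{proof}

To pass to a body, we choose the radial function independently in many small cells of directions.

\begin{lemma}\label{lem:body}
Let $d>n\ge3$ and $\eps>0$. There is a star body $K\subset\R^d$ such that a uniform point $Y$ of $B_2^n(K)\cap H$ satisfies
\[
\Prob\big(\max_i\|Y_i\|_K>(1+\eps)\min_i\|Y_i\|_K\big)<\eps.
\]
\end{lemma}

\begin{proof}
Take $\psi$ and $T$ from Lemma \ref{lem:psi}. After multiplying $\psi$ by a constant, we may assume that $\int_0^\infty\psi(su)\frac{ds}s\le1$ for all $u\in S^{d-1}$. For $t\in(0,1)$ put
\[
\varrho(u,t)=\inf\Big\{\rho\ge0:\int_\rho^\infty\psi(su)\frac{ds}s\le t\Big\}\in[0,T].
\]
If $t$ is uniform, then $\varrho(u,t)$ has density $\psi(su)/s$ on $(0,\infty)$, and the rest of its mass is at $0$.

Partition $S^{d-1}$ into finitely many symmetric Borel cells, each within distance $\eta$ of a pair of antipodal points. Give the cells independent uniform labels in $(0,1)$, and let $\rho(u)=\varrho(u,t)$, where $t$ is the label of the cell containing $u$. This is a random even function. For $y\in H$ and $E\subset\Omega$ define
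\[
r_i(y)=\frac{|y_i|}{\rho(y_i/|y_i|)}\in(0,\infty],\qquad V_\rho(E)=|\{y\in H:r(y)\in E\}|.
\]
Only points with all $|y_i|\le2T$ contribute to $V_\rho(E)$ or to $M_\psi(E)$.

Since $n\ge3$ and $d\ge2$, for almost every $y\in H$ no two of the $y_i$ are parallel. For such $y$ and small $\eta$, their directions lie in different cells. The variables $r_i(y)$ are then independent, with densities $\psi(y_i/r)/r$ on $(0,\infty)$. By dominated convergence, $\E V_\rho(E)\to M_\psi(E)$ as $\eta\to0$. Hence some realization of $\rho$ satisfies
\begin{equation}\label{eq:V}
V_\rho(\Omega_\eps)<\eps V_\rho(\Omega).
\end{equation}

Replace $\rho$ by $\max(\rho,\rho_0)$, with $\rho_0>0$ small. This affects only points with some $|y_i|\le2\rho_0$. Then use Lusin's theorem to make $\rho$ continuous, still even and with values in $[\rho_0,T]$, by changing it on a set of small measure. Both steps change the two sides of \eqref{eq:V} by arbitrarily small amounts. So \eqref{eq:V} holds for the radial function of a star body $K$, and then $r_i(y)=\|y_i\|_K$.

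Up to a null set, $B_2^n(K)\cap H$ is a disjoint union of dyadic dilates of $\{y\in H:r(y)\in\Omega\}$. The event in the statement is invariant under dilations, so its probability is $V_\rho(\Omega_\eps)/V_\rho(\Omega)<\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}, part 2]
Let $K_j$ be given by Lemma \ref{lem:body} with $\eps=1/j$. Fix $p>0$ and put $\lambda=n^{|1/p-1/2|}$. Then
\[
\lambda^{-1}B_2^n(K_j)\subset B_p^n(K_j)\subset\lambda B_2^n(K_j).
\]
So for a uniform point of $B_p^n(K_j)\cap H$, the event of Lemma \ref{lem:body} has probability at most $\lambda^{2N}/j$. It follows that $W\to(\frac1n,\dots,\frac1n)$ in probability. The function under the expectation in \eqref{eq:rep} is smooth in $(a,W)\in\Delta_+^{n-1}\times\Delta^{n-1}$. Therefore \eqref{eq:rep} converges to $\Psi_p(a)^d$, locally uniformly and with all derivatives.
\end{proof}

\subsection{Applications}

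\begin{proof}[Proof of Corollary \ref{cor:local}]
For $a_i=(1+s_i)/n$ with $\sum s_i=0$, Taylor's formula gives
\[
\log\Psi_p(a)=\Big(\frac14-\frac{(n-1)(p+2)}{8n}\Big)|s|^2+O(|s|^3)=\frac{2-p(n-1)}{8n}\,|s|^2+O(|s|^3).
\]
The first assertion now follows from \eqref{eq:main}. For the second, $A_{K_j,p}$ is smooth on $\Delta_+^{n-1}$ by \eqref{eq:rep}, and $\bar a$ is a critical point by symmetry. By Theorem \ref{thm:star}, the Hessian at $\bar a$ is negative definite for large $j$. For the third, suppose $a_n\to0$ while the other coordinates stay away from $0$. Then $\Psi_p(a)=O(a_n^{(n-2)/2})\to0$, and we apply Theorem \ref{thm:star} again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
By continuity and \eqref{eq:A}, it suffices to show that $f_\theta(0)\ge f_\one(0)$ for $\theta\in(0,\infty)^n$ with $|\theta|^2=n$.

We first note that $f_\theta(0)$ is nonincreasing in each $\theta_i$. Indeed, it equals $\E f(\theta_iX_i)$, where $f$ is the density of $\sum_{j\ne i}\theta_jX_j$. Since $K$ is convex, conditioning on the variables $R_j$ shows that $f$ is a mixture of even log-concave densities. So $f$ is nonincreasing along rays from the origin.

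Next, \eqref{eq:main} and \eqref{eq:A} give, for every $x\in\R^n$,
\begin{equation}\label{eq:h}
\frac1d\log\frac{f_\one(0)}{f_{(e^{x_1},\dots,e^{x_n})}(0)}\le\sum_ix_i+\frac{n-1}p\log\Big(\frac1n\sum_ie^{-px_i}\Big)\le\frac1n\sum_ih(x_i),
\end{equation}
where $h(t)=nt+\frac{n-1}p(e^{-pt}-1)$. At $t_*=\frac1p\log(1-\frac1n)$ we have
\[
h(t_*)=\frac1p\Big(n\log\Big(1-\frac1n\Big)+1\Big)\le-\frac1{2np}\le-\frac12.
\]
We claim that
\begin{equation}\label{eq:claim}
h(\max(t,t_*))\le\tfrac12(e^{2t}-1)\qquad\text{for all }t\in\R.
\end{equation}
For $t\le t_*$ this follows from the preceding bound. For $t\ge t_*$, consider $b(t)=\frac12(e^{2t}-1)-h(t)$. We have $b(0)=b'(0)=0$, and $b''(t)=2e^{2t}-(n-1)pe^{-pt}$ is increasing, with a zero $t_0<0$. Thus $b\ge0$ on $[t_0,\infty)$. If $t_*<t_0$, then $b$ is concave on $[t_*,t_0]$ and nonnegative at both ends. This proves \eqref{eq:claim}.

Take $x_i=\max(\log\theta_i,t_*)$. By \eqref{eq:claim}, the right side of \eqref{eq:h} is at most $\frac1{2n}\sum(\theta_i^2-1)=0$. Hence $f_\theta(0)\ge f_{(e^{x_1},\dots,e^{x_n})}(0)\ge f_\one(0)$.
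\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{The maximal section}
The upper bound in \cite{Esk,Mal} needs no embedding, by a standard argument. The symmetric decreasing rearrangement of $e^{-\|x\|_K^p}$ is $e^{-\|x\|_B^p}$, where $B$ is the Euclidean ball with $|B|=|K|$. The rearrangement inequality of Brascamp, Lieb and Luttinger \cite{BLL}, applied to \eqref{eq:A}, gives $A_{K,p}\le A_{B,p}$ for every star body $K$. For $p\le2$ we have $A_{B,p}\le1$ by \cite[Theorem 1]{Esk}. So the coordinate section is always maximal.

In particular, for $n\ge3$ and $p\le1/n$, both extremal sections are the expected ones for every normed space, although Schur convexity can fail.

\subsection{The spaces $\ell_q^d$}
Schur convexity holds for $K=B_q^d$ when $p\le q\le2$, by \cite{Esk}. For fixed $d$, the body $B_q^d$ tends to the cube as $q\to\infty$. So Theorem \ref{thm:schur} shows that, for $0<p\leq 2$, $n\ge4$ and $d\ge C/p$, Schur convexity fails for all sufficiently large finite $q$.

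\subsection{Open cases}
Our results leave three questions unanswered. For convex bodies and $n\geq 3$, the diagonal is always minimal when $p\le1/n$ and need not be when $p$ is close to $2$. We do not know where the transition lies, and in particular what happens at $p=1$. We do not know whether the order $1/p$ of the dimension in Theorem \ref{thm:schur} is necessary. Finally, we have not determined the best constant in \eqref{eq:main} for $n\geq 3$ and $2\le d\le n$.

\end{document}
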